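# One-Layer Transformer Learns One-Nearest Neighbor In Context up to a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention layer trained on exact one-nearest neighbor (1-NN) answers is known to learn the 1-NN rule in context. We ask what it learns when a fraction $\epsilon$ of these answers is wrong, and prove a phase transition at
$$\epsilon_*=\frac12-\frac1{4\ln 2}=0.1393\ldots$$
The threshold is the same for every context length $N\ge3$ and every dimension $d\ge 3$. For $\epsilon\le\epsilon_*$, gradient descent started from uniform attention on the context converges to the exact 1-NN rule. For $\epsilon>\epsilon_*$, it does so from no initialization. When the query is masked, the error after $k$ steps has order $k^{-1/3}$ below the threshold and $k^{-1/4}$ at the threshold. Above the threshold, it tends to a limit of order $\epsilon-\epsilon_*$. The main tool is a sharp inequality for the softmax of independent log-concave scores.

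## 1 Introduction

Transformers (Vaswani et al., 2017) can solve a new task from labeled examples placed in their prompt. A common way to study this ability is to train on random prompts and identify the learning algorithm that the trained network executes (Garg et al., 2022).

Li et al. (2024) carried out this program for a nonparametric algorithm. They trained one softmax attention layer, with squared loss, to output the label of the context point nearest to the query. Gradient descent sends the attention weights to infinity, and the softmax hardens into the 1-NN rule. Wu and Cao (2026) extended this mechanism to $K$ neighbors using chain-of-thought. In both works the supervision is exact.

We ask how often the supervision can be wrong before the layer stops learning the exact rule. Two answers suggest themselves. Any noise might prevent the softmax from hardening, because squared loss then penalizes confident predictions. Alternatively, any flip rate below $1/2$ might be harmless, because it leaves the best classifier unchanged. Both answers are wrong. Our contributions are as follows.

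- We prove that the exact rule is learned if and only if the flip rate is at most $\epsilon_*$. The positive result uses the initialization of Li et al. and includes the critical point. The negative result covers every initial weight matrix.
- For a masked query, we determine the error below, at and above the threshold. This analysis also covers teachers that consult the wrong neighbor. For those teachers, a threshold persists when the output scale is trained.
- We prove that sharpening a softmax of i.i.d. log-concave scores raises its expected largest weight at least $\ln2$ times as fast as its expected sum of squared weights. This holds at every temperature and context length, and the constant is optimal.

To our knowledge, this is the first exact noise threshold for learning a nearest neighbor rule with attention. Appendix A discusses related work.

## 2 Preliminaries

### 2.1 In-Context Learning Framework: Noisy One-Nearest Neighbor

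A prompt consists of labeled examples $(x_j,y_j)_{j\le N}$ and a query $x_{N+1}$. Its tokens are $h_j=(x_j,y_j,0)$ for $j\le N$ and $h_{N+1}=(x_{N+1},0,1)$. They form the columns of a matrix $H$.

**Assumption 1 (Training Distribution).** We have $N\ge3$ and $d\ge3$. The inputs are uniform on $\mathbb S^{d-1}$, the labels are uniform on $\{\pm1\}$, and all of them are independent.

Let $(x_{(r)},y_{(r)})$ be the $r$-th nearest example to the query. The 1-NN rule outputs $y_{(1)}$.

**Definition 1 (Noisy Teacher).** A teacher supplies a target $Y\in[-1,1]$ with
$$\mathbb E[Y\mid H]=\sum_{r=1}^N w_r\,y_{(r)},\qquad w_1\ge\dots\ge w_N\ge0,\quad w_1>w_N .$$
Its *gap* is $w=w_1-w_2$. The *flip teacher* with rate $\epsilon\in[0,1/2)$ outputs $-y_{(1)}$ with probability $\epsilon$, independently of $H$, and outputs $y_{(1)}$ otherwise.

The flip teacher has gap $w=1-2\epsilon$. Flipping the demonstration labels and keeping the target clean gives the same joint distribution. We set
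$$w_*=1-2\epsilon_*=\frac1{2\ln2}.$$

### 2.2 One-Layer Softmax Attention Transformers

We use the model of Li et al., which has frozen values and a merged key-query matrix $W\in\mathbb R^{(d+2)\times(d+2)}$:
$$\hat y_W=\sum_{j=1}^Nq_jy_j,\qquad q_j=\frac{\exp(h_j^\top Wh_{N+1})}{\sum_{i=1}^{N+1}\exp(h_i^\top Wh_{N+1})}.$$
The query may attend to itself, which shrinks the prediction toward zero. In the *masked* model, the term $i=N+1$ is removed from the denominator.

### 2.3 Training Dynamics

The training loss and the error relative to the exact rule are
$$L(W)=\tfrac12\mathbb E(\hat y_W-Y)^2,\qquad R(W)=\tfrac12\mathbb E(\hat y_W-y_{(1)})^2 .$$
Training follows $W^{k+1}=W^k-\eta\nabla L(W^k)$ with a fixed step size $0<\eta\le1/20$.

**Assumption 2 (Initialization).** $W^0=\operatorname{diag}(0,\dots,0,-\sigma)$.

The masked model corresponds to $\sigma=\infty$. Unless stated otherwise, constants in $O(\cdot)$ and $\asymp$ depend only on $N$ and $d$.

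## 3 Main Results

Assumption 1 is in force throughout.

### 3.1 Convergence of Gradient Descent

**Theorem 1 (Sharp Noise Threshold).** Train the unmasked model on the flip teacher.

1. If $\epsilon\le\epsilon_*$, there is a finite $\sigma_0=\sigma_0(N,d,\epsilon,\eta)$ such that $R(W^k)\to0$ under Assumption 2, for every $\sigma\ge\sigma_0$.
2. If $\epsilon>\epsilon_*$, there is no $W^0\in\mathbb R^{(d+2)\times(d+2)}$ for which $R(W^k)\to0$.

The proof is in Appendix E. The noiseless theorem of Li et al. also takes $\sigma$ large. Below the threshold, the model removes the teacher's errors completely: its output converges to $y_{(1)}$, although the regression function is $(1-2\epsilon)y_{(1)}$.

### 3.2 Rates and General Teachers

Let $f$ and $F$ be the density and distribution function of $1+\langle x_1,x_{N+1}\rangle$. Thus
$$f(\tau)=k_d\,(\tau(2-\tau))^{\nu}\ \text{ on }(0,2),\qquad \nu=\tfrac{d-3}2,$$
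for a normalizing constant $k_d$. Put $\gamma=N(N-1)\int f^2F^{N-2}$.

**Theorem 2 (Three Regimes).** Train the masked model from $W^0=0$ on any teacher with gap $w$.

1. If $w>w_*$, then
$$R(W^k)\sim\Big(\ln2-\frac12\Big)\left(\frac{d\,\gamma^2}{3\ln2\,(w-w_*)\,\eta k}\right)^{1/3}.$$
2. If $w=w_*$, then $R(W^k)\asymp(\eta k)^{-1/4}$ for large $k$.
3. If $w<w_*$, then $W^k$ converges to a finite matrix, and $\lim_k R(W^k)\asymp w_*-w$.

The proof is in Appendix D. The regime depends on the teacher only through $w_1-w_2$. For example, training on the deterministic target $0.87\,y_{(1)}+0.13\,y_{(2)}$ produces exact 1-NN, while training on $0.85\,y_{(1)}+0.15\,y_{(2)}$ does not.

A trainable output scale can absorb the factor $1-2\epsilon$ of the flip teacher. It cannot absorb confusion between neighbors.

**Proposition 1 (Trainable Output Scale).** Train the masked predictor $v\,\hat y_W$ by gradient descent in $(v,W)$, starting from $W^0=\operatorname{diag}(\xi_0I_d,0,0)$. Then $W^k=\operatorname{diag}(\xi_kI_d,0,0)$.

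1. If $w>w_*w_1$, then $(v_k,\xi_k)\to(w_1,+\infty)$ whenever $\xi_0$ is large enough and $v_0$ is close enough to $w_1$.
2. If $w<w_*w_1$, then $\xi_k\to+\infty$ fails for every $(v_0,\xi_0)$.

For a teacher that copies the second neighbor with probability $\epsilon$ and the first otherwise, this threshold is $\epsilon=(1-w_*)/(2-w_*)=0.2179\ldots$

### 3.3 Results under Distribution Shift and for Classification

**Corollary 1.**

1. Assume the conditions of Theorem 1(1), and fix $\delta,B>0$ and $N'\ge2$. Consider all prompts with $N'$ examples, inputs on $\mathbb S^{d-1}$, labels in $[-B,B]$, and
$$\|x_{(2)}-x_{N'+1}\|^2\ge\|x_{(1)}-x_{N'+1}\|^2+\delta .$$
Then $\hat y_{W^k}\to y_{(1)}$ uniformly over these prompts.
2. Under the conditions of Theorem 2, $\ \mathbb P(\operatorname{sign}\hat y_{W^k}\ne y_{(1)})\asymp R(W^k)^2$.

The proof is in Appendix F. Above the threshold, taking signs therefore does not repair the masked model. It still disagrees with 1-NN with probability of order $(w_*-w)^2$.

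## 4 Sketch of Proof

**Reduction to Two Parameters.** Let $\tau_r=1+\langle x_{(r)},x_{N+1}\rangle$. Then $\tau_1>\dots>\tau_N$ are the order statistics of $N$ independent draws from $f$. Define
$$z_j=\xi\tau_j,\qquad z_{ij}=z_i-z_j,\qquad p_j=\frac{e^{z_j}}{\sum_{i\le N}e^{z_i}},$$
$$Q_r(\xi)=\mathbb E(p_1+\dots+p_r),\qquad S(\xi)=\mathbb E\sum_jp_j^2,\qquad M(\xi)=\sum_rw_r\,\mathbb Ep_r .$$
The diagonal form below was found by Li et al. for the noiseless loss.

**Lemma 1 (Two-Dimensional System).** The loss is 20-smooth and $\|\nabla L\|_F\le4$. Under Assumption 2, $W^k=\operatorname{diag}(\xi_kI_d,0,-\zeta_k)$, where
$$\xi_{k+1}=\xi_k-\tfrac\eta d\,\partial_\xi L,\qquad \zeta_{k+1}=\zeta_k-\eta\,\partial_\zeta L .$$
On these matrices, the masked loss is $\ell(\xi)=\frac12(S(\xi)-1)+w_1-M(\xi)$ plus a constant.

**Near Ties Determine the Constant.** For large $\xi$, the softmax differs noticeably from a hard maximum only when two neighbors nearly tie.

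**Lemma 2 (Near Ties).** As $\xi\to\infty$,
$$Q_1'=\gamma\ln2\cdot\xi^{-2}+O(\xi^{-3}),\qquad S'=\gamma\,\xi^{-2}+O(\xi^{-3}),\qquad Q_r'=O(\xi^{-3})\quad(r\ge2).$$
Moreover, $Q_r'>0$ on $[0,\infty)$ for $r<N$, and $S'(0)=0$.

For the flip teacher, $-\ell'=wQ_1'-\frac12S'\approx\gamma(w\ln2-\frac12)\xi^{-2}$. This identifies $w_*$. It does not show that training ever reaches large $\xi$.

**No Trap at Finite Temperature.** At moderate $\xi$, all $N$ tokens interact. The next lemma shows that these interactions never lower the threshold.

**Lemma 3 (Sharpening Inequality).** For every $\xi>0$,
$$\xi\,\big(Q_1'-\ln2\cdot S'\big)\ \ge\ \frac1{16}\,\mathbb E\sum_{1<i<j}p_ip_j\,(p_1-p_j)\,z_{ij}\ >\ 0 .$$
The same holds if $f$ is replaced by any compactly supported log-concave density.

The inequality fails for individual prompts. We prove it by subtracting derivatives along motions that pull two scores apart. Log-concavity makes these derivatives nonnegative on average, and we choose them so that the remainder is nonnegative pointwise.

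Integrating from $\xi$ to $\infty$ gives
$$\mathbb E\Big[1-\sum_jp_j^2\Big]\le\frac1{\ln2}\,\mathbb E\big[1-\max_jp_j\big].$$
For arbitrary probability vectors the best constant is $2$, as in the bound of Cover and Hart (1967). Lemma 2 shows that $1/\ln2$ is optimal here.

**Control of the Query Token.** With noisy targets, the model has an incentive to shrink its output by attending to the query. After adding $\xi$ to every logit, the context logits are $z_j$ and the query logit is $b=2\xi-\zeta$. For the flip teacher, write $\mathcal E(\xi,b)=L-2\epsilon$. Put $m=N(d-1)/2\ge3$.

**Lemma 4 (Query Token).** Let $w>1/2$. There are $b_0,\Xi\ge1$ and $c,C>0$, depending on $N,d,w$, such that the following hold for $\xi\ge\Xi$.

- (a) If $b\le b_0$, then $|\mathcal E-\ell|\le C\xi^{-m}$ and $|\partial_\xi\mathcal E-\ell'|\le C\xi^{-m-1}$.
- (b) If $b_0\le b\le\xi$, then $\partial_b\mathcal E\ge c\,b^{m-1}\xi^{-m}$.
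- (c) If $b\ge\xi$, then $\mathcal E\ge c$.

Even at $w=w_*$, the gain from shrinkage in (a) is smaller than the drift supplied by Lemma 3.

**Inward Drift above the Threshold.** The converse uses the norm of the whole matrix as a Lyapunov function.

**Lemma 5 (Radial Drift).** For the flip teacher with $\epsilon>\epsilon_*$, let $W_n$ be any matrices with $R(W_n)\to0$. Then $\|W_n\|_F\to\infty$, and $\langle W_n,\nabla L(W_n)\rangle>0$ for all large $n$.

Approaching 1-NN thus requires unbounded weights, while the gradient near 1-NN pushes the weights inward.

## 5 Conclusion

A softmax attention layer learns exact 1-NN from a teacher that errs on at most a fraction $\frac12-\frac1{4\ln2}$ of the prompts, and it fails beyond that fraction. Our results concern population gradient descent with squared loss. The constant $\sigma_0$ is not explicit, the rates are proved for the masked model, and Proposition 1(1) is local. We leave open whether Theorem 1(1) holds with $\sigma=0$.

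## Appendix A. Related Works

**Nearest Neighbors in Context.** The model, the initialization and the diagonal reduction come from Li et al. (2024), who allow somewhat more general label distributions. We reprove the reduction and use none of their growth estimates. Wu and Cao (2026) prove convergence from zero initialization for a noiseless retrieval task with positional encodings. They find the limiting parameter ratio $2$, which also appears in our coordinate $b=2\xi-\zeta$.

**Label Noise.** The closest work on noise is Collins et al. (2024). For Lipschitz regression tasks, they show that the optimal attention window widens with the noise level. They also remark informally that hard attention is optimal when the target is constant on the Voronoi cells of the context.

Our analysis determines when this remark holds under Assumption 1. Add independent centered noise of variance $s^2$ to the demonstration labels. The masked loss becomes $\frac12(1+s^2)S-Q_1+\frac12$. By (D.1) below, hard attention is optimal among $\xi\in[0,\infty]$ exactly when $s^2\le2\ln2-1$.

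Cornacchia et al. (2021) show in another setting that label noise can shrink weight norms. Lemma 5 is in the same spirit.

**Sharpening of the Softmax.** Liu et al. (2026) derive the exponent $1/3$ from a low-temperature expansion of cross-entropy. The same mechanism gives the exponent in Theorem 2(1). Le et al. (2026) prove $t^{1/4}$ growth of the attention scale in a noiseless threshold-estimation task. Our exponent $1/4$ has a different cause, namely the cancellation of the leading drift at $w_*$.

## Appendix B. Proofs for Lemmas 1 and 2

### B.1 Proof for Lemma 1

Along a direction of unit Frobenius norm, each logit has derivative $\dot z_j\in[-2,2]$. Set $y_{N+1}=0$. The first two derivatives of $\hat y$ are
$$\operatorname{Cov}_q(y,\dot z)\qquad\text{and}\qquad\mathbb E_q\big[(y-\hat y)(\dot z-\mathbb E_q\dot z)^2\big].$$
They are bounded in absolute value by $2$ and $8$. Since $|\hat y-Y|\le2$, the first two derivatives of $L$ are bounded by $4$ and $20$.

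By the descent lemma and Cauchy–Schwarz, every trajectory satisfies
$$L(W^{k+1})\le L(W^k),\qquad \sum_k\|\nabla L(W^k)\|_F^2<\infty,\qquad \|W^k-W^0\|_F=O(\sqrt k). \tag{B.1}$$
Each step has length at most $1/5$.

Let $T=\operatorname{diag}(U,\pm1,1)$ with $U$ orthogonal. Then $TH$ has the law of $H$, and $\hat y_{T^\top WT}(H)=\pm\hat y_W(TH)$. The function $H\mapsto\mathbb E[Y\mid H]$ changes by the same sign. Hence $L(T^\top WT)=L(W)$.

Gradient descent therefore preserves the set of matrices fixed by all these conjugations. These are the diagonal matrices with leading block $\xi I_d$. The $(d+1)$-st diagonal entry multiplies the query's zero label, so its gradient vanishes. The updates follow, since $\|I_d\|_F^2=d$.

At such matrices the attention weights do not depend on the labels. Averaging over the labels gives the masked loss $\frac12S-M+\frac12\mathbb EY^2$. ∎

### B.2 Proof for Lemma 2

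From now on, let $a=\ln2$ and $\phi(z)=1/(1+e^{-z})$. We have $\phi''=-\phi'\tanh(z/2)$, and integration by parts gives
$$\int_0^\infty z\phi'(z)\,dz=a,\qquad \int_0^\infty z\phi'(z)\tanh(z/2)\,dz=\frac12. \tag{B.2}$$
Differentiating the softmax gives
$$Q_r'=\mathbb E\sum_{i\le r<j}p_ip_j(\tau_i-\tau_j),\qquad \tfrac12S'=\mathbb E\sum_{i<j}p_ip_j(p_i-p_j)(\tau_i-\tau_j). \tag{B.3}$$
This proves the last sentence of the lemma.

The density of $\tau_1-\tau_2$ is
$$\varrho(t)=N(N-1)\int f(\tau+t)f(\tau)F(\tau)^{N-2}d\tau .$$
It is Lipschitz on $[0,\infty)$ because $f$ is bounded and has bounded variation. Also $\varrho(0)=\gamma$. The joint density of $(\tau_1-\tau_2,\tau_2-\tau_3)$ is
$$N(N-1)(N-2)\int f(\tau+t_1+t_2)f(\tau+t_2)f(\tau)F(\tau)^{N-3}d\tau. \tag{B.4}$$
It is bounded above, and it is bounded away from zero near the origin.

Multiply (B.3) by $\xi$. Each term with $j\ge3$ is at most $z_{1j}e^{-z_{1j}}\le(1+z_{13})e^{-z_{13}}$. By (B.4), this has expectation $O(\xi^{-2})$, which proves the claim for $r\ge2$.

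For the pair $(1,2)$, we have
$$p_1p_2=\phi'(z_{12})(p_1+p_2)^2,\qquad p_1-p_2=(p_1+p_2)\tanh(z_{12}/2).$$
Since $1-p_1-p_2\le Ne^{-z_{13}}$, replacing $p_1+p_2$ by $1$ costs another $O(\xi^{-2})$. Hence
$$\xi Q_1'=\frac1\xi\int_0^\infty z\phi'(z)\varrho(z/\xi)\,dz+O(\xi^{-2})=\frac{a\gamma}\xi+O(\xi^{-2}).$$
The second integral in (B.2) likewise gives $\frac12\xi S'=\gamma/(2\xi)+O(\xi^{-2})$. ∎

## Appendix C. Proof for Lemma 3

By (B.3), $\xi(Q_1'-aS')=\mathbb EG$, where
$$G=\sum_{j>1}p_1p_jz_{1j}-2a\sum_{i<j}p_ip_j(p_i-p_j)z_{ij}.$$

**Step (1): Two families of derivatives with nonnegative mean.** Lemma 7 in Appendix G provides a function $h$ with
$$h(0)=0,\qquad h'=h\tanh(z/2)+z-2az\tanh(z/2),\qquad 0\le h(z)\le z/2. \tag{C.1}$$

For the moment, index the scores in their original, unsorted order. For a pair with $z_i>z_j$, let $l$ be the largest-scoring index outside the pair. Write
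$$A=p_l,\quad B=p_i,\quad C=p_j,\quad z=z_i-z_j,\quad g=z_l-z_i,\quad \beta=B-C,$$
and put $\kappa=2-\frac34(2A-B-C)\ge\frac12$. Define
$$\Psi_{ij}=BC(B+C)\,h(z),\qquad \widetilde\Psi_{ij}=ABC\,\kappa\,z\max(g,0).$$

Let $D=\frac12(\partial_{z_i}-\partial_{z_j})$. This is the derivative in $z$ when $z_i+z_j$ and the other scores are held fixed. Along this motion $l$ does not change. Both functions are nonnegative and absolutely continuous in $z$, and they vanish at $z=0$.

Apply Lemma 6 of Appendix G to each ordered pair, sum, and return to sorted indices. The condition $g>0$ then means $l=1<i<j$, so
$$\mathbb E\sum_{i<j}D\Psi_{ij}\ge0,\qquad \mathbb E\sum_{1<i<j}D\widetilde\Psi_{ij}\ge0. \tag{C.2}$$

We will use the identities
$$Dz=1,\quad Dg=-\tfrac12,\quad DA=-\tfrac12A\beta,\quad D(BC)=-BC\beta,\quad D(B+C)=\tfrac12\beta(1-B-C).$$

**Step (2): The first family removes $\ln2$.** Since $\tanh(z/2)=\beta/(B+C)$, (C.1) gives
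$$D\Psi_{ij}=BC\Big[z(B+C)-2az\beta+\tfrac32h(z)\,\beta(1-B-C)\Big].$$
Using $h\le z/2$, we obtain
$$\begin{aligned}G-\sum_{i<j}D\Psi_{ij}\ \ge\ &\sum_{j>1}p_1p_jz_{1j}(1-p_1-p_j)\Big[1-\tfrac34(p_1-p_j)\Big]\\&-\sum_{1<i<j}p_ip_jz_{ij}\Big[p_i+p_j+\tfrac34(p_i-p_j)(1-p_i-p_j)\Big].\end{aligned}$$
In the first sum, expand $1-p_1-p_j=\sum_{i\ne1,j}p_i$ and group the terms by triples $1<i<j$. For such a triple, $A=p_1$, $z_{1i}=g$ and $z_{1j}=g+z$. The right side becomes $\sum_{1<i<j}BC\,U_{ij}$, with
$$U_{ij}=A\kappa g+z\Big[A-\tfrac34A(A-C)-B-C-\tfrac34\beta(1-B-C)\Big].$$

**Step (3): The second family leaves a positive remainder.** We have $D\kappa=\frac34A\beta+\frac38\beta(1-B-C)$. Therefore
$$D\widetilde\Psi_{ij}=ABC\Big[\kappa g-\tfrac12\kappa z-zg\beta\Big(\tfrac{21}8-3A+\tfrac32(B+C)\Big)\Big].$$
Put $\alpha=A-B\ge0$. Subtracting and collecting terms gives
$$\frac{BC\,U_{ij}-D\widetilde\Psi_{ij}}{BC\,z}=\alpha\Big(2-\tfrac32A-\tfrac98\beta\Big)+\beta\Big(\tfrac14-\tfrac38B+\tfrac34C\Big)+Ag\beta\Big(\tfrac{21}8-3A+\tfrac32(B+C)\Big).$$
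We bound the three terms separately.

- The first is at least $\alpha/2$, because $A+\beta\le1$.
- The second is at least $\beta/16$, because $B\le1/2$.
- The third is at least $-3\alpha/8$. Its last factor is at least $-3/8$, and $0\le Ag\beta\le B\ln(A/B)\le\alpha$.

The sum is at least $(\alpha+\beta)/16=(p_1-p_j)/16$. Thus
$$G\ \ge\ \sum_{i<j}D\Psi_{ij}+\sum_{1<i<j}D\widetilde\Psi_{ij}+\frac1{16}\sum_{1<i<j}p_ip_j(p_1-p_j)z_{ij}.$$
Take expectations and apply (C.2). The spherical density $f$ is log-concave because $\nu\ge0$. ∎

## Appendix D. Proofs for Theorem 2 and Proposition 1

### D.1 Proof for Theorem 2

Let $\Gamma=Q_1'-aS'$. It is continuous and positive on $[0,\infty)$ by Lemmas 2 and 3. It is $O(\xi^{-3})$ by Lemma 2.

For large $\xi$, the event $\{z_{12}\le1,\ 1\le z_{23}\le2\}$ has probability at least $c\xi^{-2}$, by (B.4). On this event, $p_2p_3(p_1-p_3)z_{23}$ is bounded below by a positive constant. Lemma 3 then gives $\Gamma\asymp(1+\xi)^{-3}$ on $[0,\infty)$.

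Summation by parts gives $M=w_N+\sum_{r<N}(w_r-w_{r+1})Q_r$. Since $w_*a=1/2$, it follows that
$$-\ell'=(w-w_*)\,Q_1'+J,\qquad Q_1'\asymp(1+\xi)^{-2},\qquad J\asymp(1+\xi)^{-3} \tag{D.1}$$
on $[0,\infty)$, where $J=w_*\Gamma+\sum_{r=2}^{N-1}(w_r-w_{r+1})Q_r'$.

The error $R$ is the loss of the noiseless teacher, and it vanishes at $\xi=\infty$. Integrating (D.1) for that teacher gives
$$R(\xi)\asymp(1+\xi)^{-1},\qquad R(\xi)\sim(a-\tfrac12)\gamma/\xi. \tag{D.2}$$

If $w\ge w_*$, the drift $-\ell'$ is positive on $[0,\infty)$, so $\xi_k$ increases to infinity. For $w>w_*$, Lemma 2 and (D.1) give
$$\xi_{k+1}^3-\xi_k^3\to\frac{3\eta\,a\gamma\,(w-w_*)}d .$$
For $w=w_*$, they give $\xi_{k+1}^4-\xi_k^4\asymp\eta$ for large $k$. Summing and applying (D.2) proves parts 1 and 2.

If $w<w_*$, then $-\ell'(0)=M'(0)>0$, while $-\ell'<0$ for large $\xi$. Let $\xi_\infty$ be the smallest positive zero of $\ell'$. Lemma 1 gives $|\ell''|\le20d$, so the update map $\xi\mapsto\xi-\frac\eta d\ell'(\xi)$ is nondecreasing. Hence $\xi_k$ increases to $\xi_\infty$. At that point, (D.1) and (D.2) give
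$$w_*-w=J/Q_1'\asymp(1+\xi_\infty)^{-1}\asymp R(\xi_\infty).\qquad\blacksquare$$

### D.2 Proof for Proposition 1

The symmetry argument of Lemma 1 applies unchanged. Up to a constant, the loss is $\frac12v^2S-vM$. The updates are
$$v_{k+1}=(1-\eta S)\,v_k+\eta S\cdot\frac MS,\qquad \xi_{k+1}-\xi_k=\frac{\eta\gamma v_k}{d\,\xi_k^2}\Big(aw-\frac{v_k}2+O(\xi_k^{-1})\Big).$$
The second formula holds for large $\xi_k$ and bounded $v_k$, by Lemma 2. We have $1/N\le S\le1$, and $M/S\to w_1$ as $\xi\to\infty$. Thus $\xi_k\to\infty$ implies $v_k\to w_1$.

If $w<w_*w_1$ and $\xi_k\to\infty$, the increments of $\xi_k$ are eventually negative. This is a contradiction.

If $w>w_*w_1$, choose $\delta\in(0,w_1)$ with $aw>(w_1+\delta)/2$. For large $\Xi$, the region $\{|v-w_1|\le\delta,\ \xi\ge\Xi\}$ is invariant. In it, $\xi_{k+1}-\xi_k$ is at least a positive constant times $\xi_k^{-2}$. Hence $\xi_k\to\infty$. ∎

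## Appendix E. Proof for Theorem 1

In this appendix the teacher is the flip teacher, and constants may also depend on $w$.

### E.1 Proof for Lemma 4

Let $Z=\sum_{j\le N}e^{z_j}$, $s=e^b/(Z+e^b)$ and $P=\sum_jp_j^2$. The context weights are $(1-s)p_j$, so
$$\mathcal E=\ell+\mathbb E\Big[s(wp_1-P)+\tfrac12s^2P\Big],\qquad \partial_b\mathcal E=\mathbb E\Big[s(1-s)\big(wp_1-(1-s)P\big)\Big]. \tag{E.1}$$

**(a)** We have $|\partial_\xi s|\le s\tau_1$ and $|\partial_\xi p_j|\le p_j\tau_1$. The first integrand in (E.1) is therefore $O(s)$, and its $\xi$-derivative is $O(s\tau_1)$.

Now $s\le e^{b_0-\xi\tau_1}$, and $\mathbb P(\tau_1\le t)=F(t)^N\le Ct^m$. Hence $\mathbb Es\le C\xi^{-m}$ and $\mathbb E[s\tau_1]\le C\xi^{-m-1}$, for any fixed $b_0$.

**(b)** Put $\theta=b/\xi\in(0,1]$. In the second expectation in (E.1), write the largest similarity as $\theta(1+t/b)$ and the other $N-1$, unsorted, as $\theta u_j$. Let
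$$\psi_\theta(u)=(u(2-\theta u))^\nu\,\mathbf 1\{0<u<2/\theta\}.$$
Then $\partial_b\mathcal E=Nk_d^N\,\theta^mb^{-1}I(b,\theta)$, where
$$I=\int s(1-s)\big(wp_1-(1-s)P\big)\,\psi_\theta(1+t/b)\prod_{j\ge2}\Big[\psi_\theta(u_j)\,\mathbf 1\{u_j<1+t/b\}\Big]\,dt\,du .$$

Since $\ln Z-b\in[t,t+\ln N]$, we have $s(1-s)\le Ne^{-|t|}$. For $b\ge1$, the integrand is therefore dominated by the integrable function
$$Ce^{-|t|}(1+|t|)^{N\nu}\prod_{j\ge2}\mathbf 1\{0<u_j<1+|t|\}.$$

Let $b\to\infty$ and $\theta\to\bar\theta\in[0,1]$. If some $u_j>1$, the integrand eventually vanishes. If all $u_j<1$, then $p_1\to1$, $P\to1$ and $1-s\to\phi(t)$. Since $\int_{\mathbb R}\phi'(w-\phi)=w-\frac12$, we get
$$I\to\Big(w-\frac12\Big)\psi_{\bar\theta}(1)\Big(\int_0^1\psi_{\bar\theta}\Big)^{N-1}\ge\frac{w-\frac12}{(\nu+1)^{N-1}}>0 .$$
By compactness of $[0,1]$, there is $b_0$ such that $I$ is bounded below by a positive constant for all $b\ge b_0$ and $\theta\le1$. This proves (b).

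**(c)** Suppose $\xi\to\infty$ and $b/\xi\to\theta\in[-\infty,\infty]$. Then $p_1\to1$ and $s\to\mathbf 1\{\tau_1<\theta\}$ almost surely. Hence
$$\mathcal E\to\big(w-\tfrac12\big)\mathbb P(\tau_1<\theta),\qquad R\to\tfrac12\mathbb P(\tau_1<\theta). \tag{E.2}$$
For $\theta\ge1$, the first limit is at least $(w-\frac12)2^{-N}$. Compactness of $[1,\infty]$ gives (c). ∎

### E.2 Convergence for $\epsilon\le\epsilon_*$

**Step (1): A barrier.** By (D.1), $-\ell'\ge c'\xi^{-3}$ and $\ell\ge c'\xi^{-2}/2$ for $\xi\ge1$. Since $m\ge3$, we may enlarge $\Xi$ so that $\Xi\geq b_0$ and Lemma 4(a) gives
$$\mathcal E\ge\ell/2,\qquad-\partial_\xi\mathcal E\ge-\ell'/2>0\qquad(\xi\ge\Xi,\ b\le b_0). \tag{E.3}$$
By Lemma 4(b), the first inequality extends to all $b\le\xi$.

Enlarge $\Xi$ again so that $\ell(\Xi)$ is less than the constant in Lemma 4(c). Put $\delta=\ell(\Xi+1)/2$. Then $\mathcal E\ge\delta$ on the whole strip $\Xi\le\xi\le\Xi+1$, and also on $\{\xi\ge\Xi,\ b\ge\xi\}$.

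**Step (2): Crossing the barrier.** By the proof of Theorem 2, the masked trajectory reaches, at some time $K$, a point with $\xi>\Xi+1$ and $\ell(\xi)<\delta$.

Up to time $K$, the unmasked trajectory satisfies $|\xi_k|\le K$ and $\zeta_k\ge\sigma-K$. The query's weight is then at most $e^{3K-\sigma}$. As $\sigma\to\infty$, the iterates $\xi_0,\dots,\xi_K$ and their losses therefore converge to the masked ones. For $\sigma\ge\sigma_0$, we thus have $\xi_K>\Xi+1$ and $\mathcal E(\xi_K,b_K)<\delta$.

The loss never increases, and each step changes $\xi$ by less than $1$. By Step (1), $\xi_k>\Xi+1$ and $b_k<\xi_k$ for all $k\ge K$.

**Step (3): Escape to infinity.** By (E.3) and Lemma 4(b), the gradient is bounded away from zero on each set $\{\Xi\le\xi\le\Xi',\ b\le\xi\}$. By (B.1), $\nabla L(W^k)\to0$. Hence $\xi_k\to\infty$.

Suppose $\limsup b_k/\xi_k>0$. By (E.2), the monotone sequence $\mathcal E(\xi_k,b_k)$ has a positive limit. Applying (E.2) again gives $\liminf b_k/\xi_k>0$. Lemma 4(b) and (B.1) now yield
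$$\|\nabla L(W^k)\|_F\ge c/\xi_k\ge c'/\sqrt k$$
for large $k$. This contradicts the summability in (B.1). We conclude that
$$\xi_k\to\infty,\qquad\limsup_k\,b_k/\xi_k\le0. \tag{E.4}$$
By (E.2), $R(W^k)\to0$. ∎

### E.3 Proof for Lemma 5

For a general $W$ and a query $x$, the context logits are $\langle u,x_j\rangle+\beta y_j$ and the query logit is a number $\omega$. Here $u,\beta,\omega$ depend only on $W$ and $x$, and $u$ is affine in $x$.

It suffices to show that every subsequence has a further subsequence on which the conclusions hold. We may therefore assume that the error conditional on $x$ tends to zero for almost every $x$.

**Step (1): The shape of $W_n$.** Fix such an $x$. Condition on example 1 being the nearest, with $y_1=\pm1$ and all other labels equal to $-y_1$. On this event $y_1\hat y\le q_1$, so $q_1\to1$ in probability. Using both signs of $y_1$, we get
$$\langle u_n,x_1-x_2\rangle-2|\beta_n|\to\infty,\qquad \langle u_n,x_1\rangle-|\beta_n|-\omega_n\to\infty$$
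in probability, given that example 1 is the nearest. In particular $\|u_n\|\to\infty$, and so $\|W_n\|_F\to\infty$.

Let $(\bar u,\bar\beta,\bar\omega)$ be a limit point of $(u_n,|\beta_n|,\omega_n)/\|u_n\|$, with infinite values allowed. Then
$$\langle\bar u,x_1-x_2\rangle\ge2\bar\beta,\qquad\langle\bar u,x_1\rangle\ge\bar\omega$$
for almost all pairs with $\langle x,x_1-x_2\rangle\ge0$. By continuity, this holds for all such pairs. Taking $x_2=-x_1$ forces $\bar u=x$ and $\bar\beta=0$. Taking $x_1=x_2=-x$ forces $\bar\omega\le-1$. Thus
$$\frac{u_n}{\|u_n\|}\to x,\qquad\frac{\beta_n}{\|u_n\|}\to0,\qquad\limsup_n\frac{\omega_n}{\|u_n\|}\le-1. \tag{E.5}$$

Let $\Lambda_n=\max_{x\in\mathbb S^{d-1}}\|u_n(x)\|$. Along a subsequence, $u_n/\Lambda_n$ converges uniformly to an affine map of maximum norm one. By (E.5) and continuity, this map sends every $x\in\mathbb S^{d-1}$ into $\mathbb Rx$. Comparing $x$ with $-x$ shows that its constant term vanishes, so it is a multiple of the identity. Hence $\|u_n(x)\|/\Lambda_n\to1$ uniformly in $x$.

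**Step (2): The radial derivative.** Let $\dot y=\frac{d}{d\lambda}\hat y_{\lambda W}\big|_{\lambda=1}$. Then
$$\langle W,\nabla L(W)\rangle=\mathbb E[(\hat y-wy_{(1)})\dot y]\ge\mathbb E_x\,r,\qquad r=\mathbb E\big[\hat y\dot y-w|\dot y|\ \big|\ x\big].$$
By rotation invariance, $r$ depends only on $\xi=\|u\|$, $\beta$ and $\omega$.

Let $z$ be the gap between the two largest of the $N+1$ logits. Since $\dot y$ is the $q$-covariance of the labels and the logits,
$$|\dot y|\le2N(1+z)e^{-z}.$$
Given the labels, the difference of any two logits has density at most $\|f\|_\infty/\xi$. Therefore $|\xi r|\le C$ for all $\beta$ and $\omega$.

We claim that
$$\xi r\to\gamma\big(\tfrac12-wa\big)\quad\text{when }\ \xi\to\infty,\ \ \beta/\xi\to0,\ \ \limsup\omega/\xi\le-1. \tag{E.6}$$
Split the expectation according to the ordered pair of tokens with the two largest logits.

If the pair contains the query, some context logit outside the pair lies below $\omega$. That event has probability $o(1)$. Integrating over the context token inside the pair shows that the contribution to $\xi r$ is $o(1)$.

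For a context pair $(i,j)$, put $t_l=1+\langle u/\xi,x_l\rangle$ and substitute
$$t_i=t_j+\frac{z+\beta(y_j-y_i)}\xi .$$
The Jacobian $1/\xi$ cancels the factor $\xi$, and the bound on $\dot y$ justifies dominated convergence. The requirement that all other logits be lower contributes the limiting factor $F(t_j)^{N-2}$. On that event, the other tokens receive vanishing weight.

If $y_i=y_j$, then $\dot y\to0$. If $y_i=-y_j$, which has probability $1/2$, then $\hat y\to y_i\tanh(z/2)$ and $\dot y\to2y_iz\phi'(z)$. Summing over the $N(N-1)$ ordered pairs gives
$$\xi r\to\gamma\int_0^\infty z\phi'(z)\big(\tanh(z/2)-w\big)\,dz .$$
By (B.2), this is (E.6).

Step (1), (E.6) and bounded convergence now give
$$\liminf_n\Lambda_n\langle W_n,\nabla L(W_n)\rangle\ge\gamma\big(\tfrac12-wa\big)>0.\qquad\blacksquare$$

### E.4 Failure for $\epsilon>\epsilon_*$

Suppose $R(W^k)\to0$. By Lemma 5, for all large $k$,
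$$\|W^{k+1}\|_F^2\le\|W^k\|_F^2+\eta^2\|\nabla L(W^k)\|_F^2 .$$
The last terms are summable by (B.1), so $W^k$ is bounded. But Lemma 5 also gives $\|W^k\|_F\to\infty$, a contradiction. ∎

## Appendix F. Proof for Corollary 1

For part 1, the margin gives $\tau_1-\tau_j\ge\delta/2$ for $j\ge2$. In particular $\tau_1\ge\delta/2$. Therefore
$$|\hat y_{W^k}-y_{(1)}|\le2B\big(N'e^{-\xi_k\delta/2}+e^{b_k-\xi_k\delta/2}\big),$$
which tends to zero by (E.4).

For part 2, a wrong sign requires $p_1\le1/2$. This implies $1-e^{-z_{12}}\le Ne^{-z_{13}}$. The set of pairs $0\le z_{12}\le z_{13}$ satisfying this inequality has finite area. By (B.4), its probability is $O((1+\xi)^{-2})$.

Conversely, the sign is wrong if $z_{13}<\ln2$ and all other labels are opposite to $y_{(1)}$. By (B.4), this event has probability at least $c(1+\xi)^{-2}$. Now apply (D.2). ∎

## Appendix G. Auxiliary Lemmas

The first lemma is a form of the classical fact that i.i.d. log-concave variables have a Schur-concave joint density (Marshall and Olkin, 1974).

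**Lemma 6 (Pulling Two Scores Apart).** Let $X,X'$ be i.i.d. with a compactly supported log-concave density. Let $\psi\ge0$ be locally absolutely continuous on $[0,\infty)$, with $\psi(0)=0$. Then
$$\mathbb E\big[\psi'(X-X')\,\mathbf 1\{X>X'\}\ \big|\ X+X'\big]\ge0 .$$
The function $\psi$ may depend on $X+X'$.

*Proof.* Given the sum, $X-X'$ has an even log-concave density, which is nonincreasing on $(0,\infty)$. On that half-line it is a nonnegative mixture of indicators of intervals $(0,t)$. For each such interval, $\int_0^t\psi'=\psi(t)\ge0$. ∎

**Lemma 7 (The Function $h$).** The function
$$h(z)=\frac1{\phi'(z)}\int_0^z t\,\phi'(t)\big(1-2a\tanh(t/2)\big)\,dt$$
satisfies (C.1) on $[0,\infty)$.

*Proof.* The differential equation follows from $\phi''=-\phi'\tanh(z/2)$. The integrand changes sign once, from positive to negative, and its total integral is zero by (B.2). Hence $h\ge0$.

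The function $V=(z/2-h)\phi'$ vanishes at $0$ and at $\infty$. Its derivative is $V'=\phi'\cdot(\frac12-\mu)$, where
$$\mu(z)=\Big(\frac32-2a\Big)z+(4a-1)\frac z{1+e^z}.$$
To prove $V\ge0$, it suffices to show that $\mu-\frac12$ changes sign exactly once, from negative to positive. We have $\mu(0)=0$, and $\mu$ is increasing on $[0,1]$. It remains to show that $\mu>\frac12$ on $[1,\infty)$.

Since $\frac32-2a>\frac19$ and $4a-1>\frac53$, it is enough to check that
$$(4.5-z)(1+e^z)\le15z\qquad(z\ge1).$$
On $[1,2.5]$ the left side is convex. Its values at the endpoints are below $13.1$ and $26.4$, against $15$ and $37.5$ on the right. For $z\ge2.5$, the left side is at most $2+e^{3.5}<37.5$. ∎
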